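Claude

*Autonomous unpublished manuscript*

*Research Article*

# Exact Minimax Errors for Image Recovery by Nonexpansive Retractions and Sequences of Nearly Nonexpansive Retractions

We consider finitely many closed convex sets in an infinite-dimensional Hilbert space, with a common point within distance $D$ of the starting point and accessible only through retractions. We find the least weighted root mean square distance to the sets that a deterministic method can guarantee after $N$ parallel rounds, when no weight exceeds $1/2$. The value is obtained exactly for every sequence of nearly nonexpansive error constants $a_n$, and also for $\theta$-averaged retractions with $1/2\le\theta\le1$. For nonexpansive retractions it is $D/(1+\sqrt N)$. Hence no such method improves the worst-case error of the simplest form of the image recovery scheme of Sahu, Kang, and Sagar by a factor exceeding $1+N^{-1/2}$. For nonincreasing $a_n\to0$, the asymptotic value $D/\sqrt N$ persists if and only if $na_n\to0$.

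## 1. Introduction

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. We say that $P:H\to H$ is

(1) a *retraction* onto $K$ if $P(H)\subset K$ and $Px=x$ for $x\in K$;

(2) *$a$-nearly nonexpansive*, where $a\ge0$, if
$$\|Px-Py\|\le\|x-y\|+a\quad\forall x,y,\tag{1.1}$$
and *nonexpansive* if this holds with $a=0$;

(3) *$\theta$-averaged* if $P=(1-\theta)I+\theta S$ with $S$ nonexpansive.

The only $\frac12$-averaged retraction onto $K$ is the metric projection $P_K$. If $T_n$ is $a_n$-nearly nonexpansive and $a_n\to0$, then $\{T_n\}$ is a *sequence of nearly nonexpansive mappings* in the sense of [2].

In 2012, Sahu, Kang, and Sagar [1] studied the iteration
$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n]\tag{1.2}$$
for such sequences. They proved strong convergence under hypotheses that include $a_n/\alpha_n\to0$. Their application was image recovery, the problem of finding a common point of finitely many nonexpansive retracts (see also [3, 4], and [5] for quantitative results). The choice $C=H$, $F=I$, $\mu=1$, $\gamma=0$, $\alpha_n=1/(n+1)$ gives the following.

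**Theorem 1.1** (see [1, Theorem 4.1]). *Let $P_i$ be nonexpansive retractions of $H$ onto sets $C_i$ $(1\le i\le r)$ having a common point, and let $\lambda_i>0$ sum to $1$. Then*
$$x_1=0,\qquad x_{n+1}=\frac n{n+1}\sum_{i=1}^r\lambda_iP_ix_n\tag{1.3}$$
*converges strongly to the point of least norm in $\bigcap_iC_i$.*

For one nonexpansive mapping, Lieder [6] proved a sharp residual bound of order $1/N$ for Halpern's iteration. Park and Ryu [7] showed that no deterministic method does better; see [8, 9] for later developments. For several metric projections, the mean square distance to the sets is a smooth convex function, so Nesterov's method [10] reduces the distances at rate $1/N$. Exact minimax values are known for linear equations [11] and for projection oracles on pairs of subspaces [12].

One might therefore expect rate $1/N$ for image recovery. Acceleration can be obstructed by inexact or weak oracles [13, 14], but the mappings in Theorem 1.1 are exactly evaluated, nonexpansive, and idempotent. We know of no earlier lower bound that separates such retractions from metric projections.

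In this paper, we show that rate $1/N$ is unattainable and compute what is attainable. Our lower bounds concern deterministic methods in infinite dimension, with weights at most $1/2$. Theorem 3.1 gives the exact minimax error for nearly nonexpansive retractions with arbitrary constants $a_1,\dots,a_N$. Its extremal retractions come from sorting in a weighted Euclidean norm. Theorem 3.3 gives the exact value for $\theta$-averaged retractions, and shows that every fixed $\theta>1/2$ forces the order $N^{-1/2}$. Section 4 applies these results to (1.3) and to the condition $a_n/\alpha_n\to0$.

## 2. Preliminaries

Fix $r\ge2$, $N\ge1$, $D>0$, and weights $\lambda_i>0$ with $\sum_{i=1}^r\lambda_i=1$. We take the starting point to be $0$. An *instance* consists of closed convex sets $C_1,\dots,C_r\subset H$ having a common point $p$ with $\|p\|\le D$, together with retractions $P_{i,n}$ onto $C_i$ for $1\le n\le N$.

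An *$N$-round method* chooses points $x_{1,n},\dots,x_{r,n}\in H$ in round $n$ and receives the values $P_{i,n}x_{i,n}$. After round $N$ it returns a point $\hat x$. Every choice is an arbitrary deterministic function of the earlier answers and of the numerical parameters. In particular, no linear span condition is imposed. The error is
$$\operatorname{err}(\hat x)=\Big(\sum_{i=1}^r\lambda_i\,d(\hat x,C_i)^2\Big)^{1/2}.$$
The *minimax error* of a class of instances is the infimum over methods of the supremum of the error over that class. We denote it by

- $\mathcal E_N=\mathcal E_N(a_1,\dots,a_N)$ when each $P_{i,n}$ is $a_n$-nearly nonexpansive;
- $\mathcal M_N(\theta)$ when $P_{i,n}=P_i$ is $\theta$-averaged and independent of $n$.

For $y=(y_1,\dots,y_r)\in H^r$, put $\bar y=\sum\lambda_iy_i$ and $\operatorname{sd}(y)^2=\sum\lambda_i\|y_i-\bar y\|^2$. Then
$$\sum_i\lambda_i\|y_i-z\|^2=\operatorname{sd}(y)^2+\|\bar y-z\|^2\quad\forall z\in H.\tag{2.1}$$
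For $h,R\ge0$, put
$$\phi(h,R)=\min_{0\le\kappa\le1}\sqrt{(1-\kappa)^2h^2+\kappa^2R^2}.\tag{2.2}$$
This function is nondecreasing in both variables. It vanishes if $hR=0$ and equals $(h^{-2}+R^{-2})^{-1/2}$ otherwise.

**Lemma 2.1** (see [18, 19]). *Let $E$ be a Euclidean space and $G\subset E$. Every mapping $S:G\to E$ satisfying (1.1) has an extension to $E$ satisfying (1.1).*

*Proof.* By Schoenberg's theorem, there is a map $\Phi$ from $E$ to a Hilbert space with $\|\Phi x-\Phi y\|^2=\|x-y\|$. Take an orthonormal family $\{e_x\}_{x\in E}$ and set $\Psi x=(x,\sqrt{2a}\,\Phi x,ae_x/\sqrt2)$. Then $\|\Psi x-\Psi y\|=\|x-y\|+a$ for $x\ne y$. Extend the nonexpansive map $\Psi x\mapsto Sx$ by Kirszbraun's theorem, and compose with $\Psi$. □

**Lemma 2.2** (see [20]). *Let $M$ be a real square matrix with $M+M^{\mathsf T}$ positive definite. For each vector $b$ there is exactly one vector $u$ such that $u\ge0$, $b+Mu\ge0$, and $u^{\mathsf T}(b+Mu)=0$.*

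**Lemma 2.3.** *If $y_i\in C_i$ for all $i$, $z\in H$, and $0\le\kappa\le1$, then*
$$\operatorname{err}\big((1-\kappa)\bar y+\kappa z\big)^2\le(1-\kappa)^2\operatorname{sd}(y)^2+\kappa^2\|z-p\|^2.$$

*Proof.* Apply (2.1) to the points $(1-\kappa)y_i+\kappa p\in C_i$. □

The next lemma adapts the resisting oracle argument of Nemirovsky and Yudin [15].

**Lemma 2.4.** *Suppose that $\dim H=\infty$ and $\max_i\lambda_i\le1/2$. Let $X,Y$ be Euclidean spaces with subspaces $X_0\subset\dots\subset X_N$ and $Y_0\subset\dots\subset Y_N$, and put $E_n=X_n\oplus Y_n$. Let $Q_1,\dots,Q_N$ be retractions of $X\oplus Y$ onto a closed convex set $K$ such that*

(a) *$Q_n(E_{n-1})\subset E_n$ for $1\le n\le N$;*

(b) *$K$ contains a point $(p_0,0)$ with $\|p_0\|\le D$;*

(c) *some linear functional $\ell$ vanishes on $X_N\oplus\{0\}$ and is at least $1$ on $K$.*

*Then every $N$-round method has $\operatorname{err}(\hat x)\ge1/\|\ell\|$ on some instance in which $P_{i,n}$ is an isometric copy of $Q_n\oplus I$, the isometry being independent of $n$.*

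*Proof.* The weights can be divided into three groups, one possibly empty, each of total weight at most $1/2$. These totals are the sides of a possibly degenerate triangle. Hence there are angles $\psi_i$ with $\sum\lambda_i(\cos\psi_i,\sin\psi_i)=0$. Put
$$W=X\oplus Y\oplus Y,\qquad W_n=X_n\oplus Y_n\oplus Y_n,\qquad J_i(x,y)=(x,y\cos\psi_i,y\sin\psi_i).$$
Given a linear isometry $U:W\to H$, let $U_i=UJ_i$ and
$$C_i=\{z:U_i^*z\in K\},\qquad P_{i,n}z=z+U_i(Q_n-I)U_i^*z.\tag{2.3}$$
This is an instance of the required form, with common point $U(p_0,0,0)$.

We choose $U$ while the method runs, starting with any isometry on $W_0$. Once the queries of round $n$ are made, extend $U$ isometrically to $W_n$ so that $U(W_n\ominus W_{n-1})$ is orthogonal to all queries made so far. Once $\hat x$ is returned, extend $U$ to $W$ so that $U(W\ominus W_N)$ is orthogonal to all queries and to $\hat x$.

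Under this rule, a query $z$ of round $n$ has $U^*z\in W_{n-1}$, so $U_i^*z\in E_{n-1}$. By (a), the answer (2.3) depends only on $U|_{W_n}$. It can therefore be given in round $n$, and it agrees with the final instance.

Let $(v,w)$ represent $\ell$. Then $\sum\lambda_iJ_i(v,w)=(v,0,0)$ is orthogonal to $W_N$, while $U^*\hat x\in W_N$. For arbitrary $c_i\in C_i$ we obtain
$$1\le\sum_i\lambda_i\langle U_i(v,w),c_i-\hat x\rangle\le\|\ell\|\Big(\sum_i\lambda_i\|c_i-\hat x\|^2\Big)^{1/2}.$$
Take $c_i=P_{C_i}\hat x$. □

If $Q$ is $\theta$-averaged, so is $Q\oplus I$. The same holds for $a$-nearly nonexpansive mappings, because $\sqrt{(t+a)^2+s^2}\le\sqrt{t^2+s^2}+a$.

## 3. Main Results

Given $a_1,\dots,a_N\ge0$ and $h\ge0$, define nonnegative numbers $R_n=R_n(h)$ by
$$R_0=D,\qquad R_n^2=\min\Big\{R_{n-1}^2,\ \big[(R_{n-1}+a_n)^2-h^2\big]_+\Big\},\tag{3.1}$$
where $[t]_+=\max\{t,0\}$. Equivalently,
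$$R_n^2=\big[R_{n-1}^2-h^2+\min\{h^2,\,2a_nR_{n-1}+a_n^2\}\big]_+.\tag{3.2}$$

**Theorem 3.1.** *Suppose that $\dim H=\infty$ and $\max_i\lambda_i\le1/2$. Then*
$$\mathcal E_N(a_1,\dots,a_N)=\sup_{h>0}\frac{h\,R_N(h)}{\sqrt{h^2+R_N(h)^2}}.\tag{3.3}$$
*The lower bound holds already for polyhedral sets and for retractions with $P_{i,n+1}=P_{i,n}$ whenever $a_{n+1}=a_n$. The upper bound holds in every dimension and for all weights.*

*Proof.* The first step gives the upper bound, and the other three give the lower bound.

*Step 1 (an optimal method).* We maintain $z_n$ and $\rho_n$ with $\|z_n-p\|\le\rho_n$, starting from $z_0=0$ and $\rho_0=D$. In round $n$, compute $y^n=(P_{i,n}z_{n-1})_{i=1}^r$ and $h_n=\operatorname{sd}(y^n)$. By (1.1) and (2.1),
$$\|\bar y^n-p\|^2\le(\rho_{n-1}+a_n)^2-h_n^2.$$
If the right side is less than $\rho_{n-1}^2$, take it as $\rho_n^2$ and put $z_n=\bar y^n$. Otherwise put $(z_n,\rho_n)=(z_{n-1},\rho_{n-1})$.

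Choose $k$ with $h_k=\min_nh_n$. The right side of (3.1) is nondecreasing in $R_{n-1}$ and nonincreasing in $h$, so $\rho_N\le R_N(h_k)$. Return $\hat x=(1-\kappa)\bar y^k+\kappa z_N$, where $\kappa$ attains the minimum defining $\phi(h_k,\rho_N)$. Lemma 2.3 gives $\operatorname{err}(\hat x)\le\phi(h_k,R_N(h_k))$.

*Step 2 (the extremal set).* Fix $h>0$ with $R_N(h)>0$. For small $\eta\in(0,h^2)$, define new numbers by $\rho_0=D$ and
$$b_n=\min\{h^2-\eta,\ 2a_n\rho_{n-1}+a_n^2\},\qquad w_n=h^2-b_n,\qquad\rho_n^2=\rho_{n-1}^2-w_n.$$
By (3.2), $\rho_n\to R_n(h)$ as $\eta\to0$. Thus $\rho_1,\dots,\rho_N$ are defined and positive for small $\eta$. Put $w_{N+1}=\rho_N^2$ and $\rho_{N+1}=0$.

Let $X=\mathbb R^{N+1}$ with $\|x\|^2=\sum w_jx_j^2$, and let $X_n$ consist of the vectors supported on the first $n$ coordinates. Let $Y=Y_n=\mathbb R$ with norm $h|t|$. We describe a point $(x,t)$ by the coordinates $(x;s)$, where $s=1-t$. Set
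$$\Delta=\{(x;s):1\ge x_1\ge\dots\ge x_{N+1}\ge0,\ 0\le s\le1\},\qquad K=\{(x;s)\in\Delta:s\le x_{N+1}\}.$$
The point with $x=(1,\dots,1)$ and $t=0$ lies in $K$ and has norm $D$. The functional $\ell(x,t)=x_{N+1}+t$ satisfies Lemma 2.4(c), and $1/\|\ell\|=\phi(h,\rho_N)$.

*Step 3 (sorting is nearly nonexpansive).* Let $\{l,\dots,m\}\subset\{1,\dots,N\}$ be a maximal interval on which $a_n$ has a constant value $a$. Put
$$G=K\cup\{(x;s)\in\Delta:x_m=0\}.$$
For $(x;s)\in G$, let $s_{l-1}=s$ and
$$x_k'=\max\{x_k,s_{k-1}\},\qquad s_k=\min\{x_k,s_{k-1}\}\qquad(l\le k\le m).$$
Put $x'_j=x_j$ for the other indices, and define $S(x;s)=(x';s_m)$. Then $S$ fixes $K$ pointwise. Since $x$ is nonincreasing, and by the definition of $G$,
$$s_k=\min\{s,x_k\}\quad(l\le k\le m),\qquad s_m=\min\{s,x_j\}\quad(m\le j\le N+1).\tag{3.4}$$

Take $z,\tilde z\in G$. Let $d_j$, $d_j'$, $\sigma_k$ be the differences between their values of $x_j$, $x_j'$, $s_k$, respectively, and put $\tau_k=\sigma_k^2-\sigma_{l-1}^2$. Sorting a pair of numbers is nonexpansive in $\mathbb R^2$, so
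$$(d_k')^2+\sigma_k^2\le d_k^2+\sigma_{k-1}^2\qquad(l\le k\le m).$$
Using $b_k=h^2-w_k$ and summing by parts, we get
$$\|Sz-S\tilde z\|^2-\|z-\tilde z\|^2\le\sum_{k=l}^mb_k(\sigma_k^2-\sigma_{k-1}^2)=\sum_{k=l}^{m-1}(b_k-b_{k+1})\tau_k+b_m\tau_m.\tag{3.5}$$
The minimum of two numbers is $1$-Lipschitz for the maximum norm. Hence (3.4) gives $\tau_k\le d_k^2$, and $\tau_m\le d_j^2\le1$ for all $j\ge m$. The definition of $b_k$ gives
$$0\le b_k-b_{k+1}\le2a(\rho_{k-1}-\rho_k)\quad(l\le k<m),\qquad0\le b_m\le a^2+2a\sum_{j=m}^{N+1}(\rho_{j-1}-\rho_j).$$
Therefore (3.5) is at most $a^2+2aB_0$, where
$$B_k=\sum_{j=k+1}^{N+1}(\rho_{j-1}-\rho_j)d_j^2.$$
Since $d_j^2\le1$, we have $B_k\le\rho_k$. Thus
$$B_0^2=\sum_{k=1}^{N+1}(B_{k-1}-B_k)(B_{k-1}+B_k)\le\sum_{k=1}^{N+1}(\rho_{k-1}^2-\rho_k^2)d_k^2\le\|z-\tilde z\|^2.$$
It follows that $\|Sz-S\tilde z\|\le\|z-\tilde z\|+a$.

*Step 4 (each round reveals one coordinate).* Extend $S$ by Lemma 2.1, and put $Q_n=P_KSP_\Delta$ for $l\le n\le m$. This is an $a$-nearly nonexpansive retraction onto $K$.

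Let $z\in E_{n-1}$. Replacing $x_n,\dots,x_{N+1}$ by zero maps $\Delta$ into itself and does not increase the distance to $z$. By uniqueness of nearest points, $P_\Delta z\in\Delta\cap E_{n-1}\subset G$.

For this point $s_n=\dots=s_m=0$. So the coordinates $x_{n+1},\dots,x_{N+1}$ and $s$ of $SP_\Delta z$ vanish. Replacing these coordinates by zero maps $K$ into itself, and the same nearest point argument gives $Q_nz\in E_n$.

Carry out this construction on each maximal interval. Lemma 2.4 then gives $\mathcal E_N\ge\phi(h,\rho_N)$. Let $\eta\to0$ and take the supremum over $h$. □

If $R_N(h)>0$, then summing (3.2) over the last $k$ indices gives
$$h^2\le\frac1k\Big(D^2+\sum_{n=N-k+1}^N(2Da_n+a_n^2)\Big)\qquad(1\le k\le N).\tag{3.6}$$
Since $\phi(h,R)\le h$, the right side also bounds $\mathcal E_N^2$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*
$$\mathcal E_N(0,\dots,0)=\frac D{1+\sqrt N},\qquad\mathcal E_N(a,\dots,a)\ge\frac{D\sqrt{2aD+a^2}}{D+a},\tag{3.7}$$
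*and $\mathcal E_N(a,\dots,a)$ tends to the last expression as $N\to\infty$. These statements remain true when the retractions are required to be independent of $n$.*

*Proof.* If $a=0$ and $R=R_N(h)>0$, then $Nh^2+R^2=D^2$. The Cauchy–Schwarz inequality gives $D^2(h^{-2}+R^{-2})\ge(\sqrt N+1)^2$, with equality when $R^2=\sqrt N h^2$.

In general, put $h_*^2=2aD+a^2$. Then $R_N(h_*)=D$, and (3.6) gives
$$\phi(h_*,D)\le\mathcal E_N(a,\dots,a)\le\phi\Big(\sqrt{h_*^2+D^2/N},\,D\Big).$$
Finally, $\phi(h_*,D)=Dh_*/(D+a)$. □

We next interpolate between nonexpansive retractions and metric projections. For $1/2\le\theta\le1$, put
$$q=\frac{1-\theta}\theta,\qquad\Gamma_k=1+q+\dots+q^{k-1}.$$
Let $m$ be the least $k\in\{1,\dots,N\}$ with $q^k\le\theta$, and let $m=N$ if there is none. Define
$$A=\frac{\Gamma_m^2}{\theta^2}+\frac{N-m}{2\theta-1},\tag{3.8}$$
where the last term is omitted if $m=N$.

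**Theorem 3.3.** *Suppose that $\dim H=\infty$, $\max_i\lambda_i\le1/2$, and $1/2\le\theta\le1$. Then*
$$\mathcal M_N(\theta)=\frac D{1+\sqrt A}.$$
*In particular, $\mathcal M_N(\theta)\sim D\sqrt{(2\theta-1)/N}$ for each fixed $\theta>1/2$. The upper bound holds in every dimension and for all weights.*

At $\theta=1/2$ the value is $D/(2N+1)$, the constant familiar from linear equations [11]. At that endpoint, the method below averages the Peaceman–Rachford iteration [17] in Pierra's product space [16]. Our main interest is in $\theta>1/2$.

*Proof. Step 1 (the coefficients).* With the convention $0^0=1$, put $\mu_0=0$, $c_{N+1}=0$, and
$$\mu_k=\begin{cases}q^{k-m}\Gamma_k/\Gamma_m,&1\le k<m,\\1,&m\le k\le N,\end{cases}\qquad c_k=\begin{cases}\theta^{-2}q^{m-k}\Gamma_m,&1\le k\le m,\\(2\theta-1)^{-1},&m<k\le N.\end{cases}$$
These are well defined, since $m>1$ implies $q>0$, and $m<N$ implies $\theta>1/2$. For $1\le k<m$ we have $q\Gamma_{k+1}-\Gamma_k=q^k/\theta-1>0$, so $\{\mu_k\}$ is nondecreasing. Direct substitution gives
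$$\theta^2(\mu_k-q^2\mu_{k-1})=\frac1{c_k}\quad(1\le k\le N),\qquad\sum_{k=1}^Nc_k=A.\tag{3.9}$$

Let $\beta_k=qc_{k+1}/c_k$. Then $\beta_k=1$ for $k<m$, $\beta_k=q$ for $m<k<N$, and $\beta_N=0$. If $m<N$, then $\beta_m=(1-\theta)/(1-q^m)\le1$. Thus $0\le\beta_k\le1$, and for each $k$ either $\beta_k=1$ or $\mu_k=1$. By (3.9),
$$\theta^2\sum_{k=1}^Nc_k^2(1-\beta_k^2)=\theta^2\sum_{k=1}^N\mu_k(c_k^2-q^2c_{k+1}^2)=A.\tag{3.10}$$

*Step 2 (an optimal method).* The mapping $S_i=I+(P_i-I)/\theta$ is nonexpansive and fixes $p$. Start from $x_{i,1}=0$ and set
$$z_n=\sum_i\lambda_iS_ix_{i,n},\qquad v_{i,n}=S_ix_{i,n}-z_n,\qquad x_{i,n+1}=z_n-\beta_nv_{i,n}.$$
Write $V_n=\sum_i\lambda_i\|v_{i,n}\|^2$, $z_0=0$, and $V_0=\beta_0=0$. By (2.1),
$$\|z_n-p\|^2+V_n\le\|z_{n-1}-p\|^2+\beta_{n-1}^2V_{n-1}.$$
Summation gives
$$\|z_N-p\|^2+\sum_{n=1}^N(1-\beta_n^2)V_n\le D^2.\tag{3.11}$$
The point $y_i=A^{-1}\sum_nc_nP_ix_{i,n}$ lies in $C_i$. Since $P_i=\theta(qI+S_i)$,
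$$y_i-\bar y=\frac\theta A\sum_{n=1}^N(c_n-q\beta_nc_{n+1})v_{i,n}=\frac\theta A\sum_{n=1}^Nc_n(1-\beta_n^2)v_{i,n}.$$
The Cauchy–Schwarz inequality, (3.10), and (3.11) yield $A\operatorname{sd}(y)^2+\|z_N-p\|^2\le D^2$.

Return $\hat x=(1-\kappa)\bar y+\kappa z_N$ with $\kappa=1/(1+\sqrt A)$. Since $(1-\kappa)^2=A\kappa^2$, Lemma 2.3 gives $\operatorname{err}(\hat x)\le\kappa D$.

*Step 3 (the extremal set).* By scaling, we may assume that $D^2=A+\sqrt A$. Let $X$ and $Y$ have orthonormal bases $e_1,\dots,e_{N+1}$ and $f_1,\dots,f_N$. Let $X_n$ and $Y_n$ be spanned by the first $n$ basis vectors. Put $\nu_k=\sqrt{\mu_k-\mu_{k-1}}$ and
$$g_k=\sum_{j<k}\nu_jf_j+\theta\nu_kf_k+c_k^{-1/2}e_k\quad(k\le N),\qquad g_{N+1}=\sum_{j\le N}\nu_jf_j+A^{-1/4}e_{N+1}.$$
Let $K=\{z:\langle g_k,z\rangle\ge1,\ 1\le k\le N+1\}$. The vector $\sum_{k\le N}\sqrt{c_k}\,e_k+A^{1/4}e_{N+1}$ lies in $K$ and has norm $D$. The functional $\ell=\langle g_{N+1},\cdot\rangle$ satisfies Lemma 2.4(c), and
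$$1/\|\ell\|=(1+A^{-1/2})^{-1/2}=D/(1+\sqrt A).$$

*Step 4 (the extremal retraction).* Let $G$ be the Gram matrix of the $g_k$. It is positive definite, because these vectors are linearly independent. Put $t_k=\theta\mu_k+(1-\theta)\mu_{k-1}$ for $k\le N$, and $t_{N+1}=\|g_{N+1}\|^2/(2\theta)$. By (3.9),
$$G_{kk}=2\theta t_k,\qquad G_{jk}=G_{kj}=t_k\quad(j>k).$$
Define a matrix $M$ by
$$M_{jk}=t_k\quad(j\ge k),\qquad M_{jk}=qt_j\quad(j<k).$$
Then $M+M^{\mathsf T}=G/\theta$, and $M\le G$ entrywise.

Given $z$, put $b_k(z)=\langle g_k,z\rangle-1$. Let $u=u(z)$ be given by Lemma 2.2 with $b=b(z)$, and set
$$Qz=z+\sum_ku_kg_k.$$
We have $b(Qz)=b(z)+Gu\ge b(z)+Mu\ge0$, and $u=0$ when $z\in K$. So $Q$ is a retraction onto $K$.

For two points $z,\tilde z$, complementarity gives
$$(u-\tilde u)^{\mathsf T}\big(b(z)-b(\tilde z)+M(u-\tilde u)\big)\le0.$$
With $d=\sum_k(u_k-\tilde u_k)g_k$, this reads $\langle d,z-\tilde z\rangle+\|d\|^2/(2\theta)\le0$. Equivalently, $\|z-\tilde z+d/\theta\|\le\|z-\tilde z\|$. Thus $Q$ is $\theta$-averaged.

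Finally, let $z\in E_{n-1}$ with $n\le N$. For $j>n$ we have $b_j(z)=b_n(z)$, and rows $j$ and $n$ of $M$ agree in their first $n$ entries. Solve the problem of Lemma 2.2 for the leading $n\times n$ block, and extend the solution by zeros. The resulting vector solves the full problem, so it equals $u(z)$. Since $g_1,\dots,g_n\in E_n$, we get $Qz\in E_n$. Lemma 2.4 with $Q_n=Q$ gives the lower bound. □

## 4. Application

We first show that the worst-case error of (1.3) is asymptotically optimal, including its constant.

**Theorem 4.1.** *In Theorem 1.1, suppose that $\bigcap_iC_i$ contains a point $p$ with $\|p\|\le D$. Then the point obtained after $N$ rounds satisfies $\operatorname{err}(x_{N+1})\le D/\sqrt N$. If $\dim H=\infty$ and $\max_i\lambda_i\le1/2$, this bound equals $(1+N^{-1/2})\mathcal M_N(1)$.*

*Proof.* We use the known potential for Halpern's iteration [6, 7]. Put $T=\sum\lambda_iP_i$, $v_k=x_{k+1}$, $g_k=v_k-Tv_k$, and
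$$\Phi_k=\tfrac12k(k+1)\|g_k\|^2+(k+1)\langle g_k,v_k\rangle.$$
From $(k+1)v_k=k(v_{k-1}-g_{k-1})$ and the nonexpansiveness of $T$,
$$\Phi_{k-1}-\Phi_k=k(k+1)\Big(\langle g_k-g_{k-1},v_k-v_{k-1}\rangle-\tfrac12\|g_k-g_{k-1}\|^2\Big)\ge0.$$
Thus $\Phi_N\le\Phi_0=0$. Since $\|P_iv_N-p\|\le\|v_N-p\|$,
$$\operatorname{err}(v_N)^2\le\sum_i\lambda_i\|v_N-P_iv_N\|^2\le2\langle g_N,v_N-p\rangle\le-N\|g_N\|^2+2D\|g_N\|\le\frac{D^2}N.$$
Theorem 3.3 gives $\mathcal M_N(1)=D/(1+\sqrt N)$, which proves the last assertion. □

For $\alpha_n=1/(n+1)$, the hypothesis $a_n/\alpha_n\to0$ of [1] says that $na_n\to0$. For nonincreasing sequences, this is also the exact condition under which the errors $a_n$ leave the minimax error asymptotically unchanged.

**Theorem 4.2.** *Suppose that $\dim H=\infty$, $\max_i\lambda_i\le1/2$, and $\{a_n\}$ is nonincreasing with limit $0$. Then*

(a) *$\mathcal E_N=O(N^{-1/2})$ if and only if $a_n=O(1/n)$;*

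(b) *$\mathcal E_N\sim D/\sqrt N$ if and only if $na_n\to0$;*

(c) *if $a_n=cn^{-\beta}$ with $c>0$ and $0<\beta<1$, then $\mathcal E_N\sim\sqrt{2Da_N}$.*

*Proof.* The minimax error is nondecreasing in each $a_n$. Hence (3.7) gives
$$\mathcal E_N\ge\max\Big\{\frac D{1+\sqrt N},\ (1-o(1))\sqrt{2Da_N}\Big\}.$$
For the upper bounds, use (3.6) with $k=\lceil N/2\rceil$ in (a), with $k=\lfloor(1-\varepsilon)N\rfloor$ and arbitrary $\varepsilon\in(0,1)$ in (b), and with $k=\lfloor N^{(1+\beta)/2}\rfloor$ in (c). This proves everything except necessity in (b).

Suppose that $na_n\not\to0$. Then there is $c\in(0,1/2]$ such that $a_N\ge cD/N$ for infinitely many $N$. For such $N$, take $h^2=(1+c/4)D^2/N$. By (3.2),
$$R_n^2\ge R_{n-1}^2-h^2+\frac{2cD}NR_{n-1}\qquad(1\le n\le N).$$
In particular, $R_{n-1}\ge D/2$ whenever $n-1\le N/2$. Summing over $n$ gives
$$R_N^2\ge D^2-Nh^2+cD^2/2=cD^2/4.$$
By (3.3), $\limsup_{N\to\infty}N\mathcal E_N^2\ge(1+c/4)D^2>D^2$. □

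The lower bounds also apply within the class of sequences treated in [1, Theorem 3.1]. Continue an extremal instance by $P_{i,n}=P_{C_i}$ for $n>N$, and put $T_n=\sum_i\lambda_iP_{i,n}$. Then $\{T_n\}$ is nearly nonexpansive and eventually constant. Its common fixed point set is $\bigcap_iC_i$, which is also the fixed point set of its limit.

## 5. Numerical Example

*Example 5.1.* Let $H=\ell^2$, $D=1$, and $\lambda_i=1/r$, and prescribe the accuracy $1/101$. By Theorem 3.3, this accuracy can be guaranteed exactly when $A\ge10^4$. Formula (3.8) gives the following round counts, each necessary and sufficient.

| Retractions | $A$ (for $N\ge2$) | Rounds |
|---|---|---|
| Metric projections | $4N^2$ | $50$ |
| $3/5$-averaged | $625/81+5(N-2)$ | $2001$ |
| $2/3$-averaged | $9/4+3(N-1)$ | $3334$ |
| Nonexpansive | $N$ | $10000$ |

In the last case, Theorem 4.1 shows that the scheme (1.3) needs at most $10201$ rounds. If the retractions are only $10^{-4}$-nearly nonexpansive, then Corollary 3.2 gives $\mathcal E_N>0.014$ for all $N$, so no number of rounds guarantees the prescribed accuracy.
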